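# A Soft Sup Score Test with Arbitrarily Many Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sup Score tests for time series restrict how fast the number $k$ of instrumental variables (IVs) may grow with the sample size $T$. I propose a smoothed Sup Score test whose size is asymptotically exact for every $k$, with an error bound that does not involve $k$. Each score needs only $q>2$ moments, its dependence may decay arbitrarily slowly, and the correlation between scores is unrestricted. Under geometric dependence, the test attains the sharp detection boundary whenever $\log k=o(T)$. For larger $k$, it is consistent as long as a fraction $e^{-o(T)}$ of the IVs is relevant. Lower bounds show that these ranges are of the best possible order.

## 1 Introduction

In single-equation macroeconomic models such as the New Keynesian Phillips Curve, every predetermined variable is a valid IV, and most are weak. To use all of them without a selection step, Dovì (2021) proposes a Sup Score test with block-bootstrap critical values. His Theorem 1 asserts size control under four moments and geometric moment contraction when $\log k\lesssim T^{c}$ for some $c<1/15$.

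Later work on this statistic also restricts $k$. Ding, Yang and Guo (2026) obtain exact size under sub-exponential tails, with $c<2/25$ for the bandwidths they implement. As they describe, Dovì (2025) uses self-normalisation and a conservative Bonferroni critical value. The Gaussian approximations behind bootstrap tests (Zhang and Cheng, 2018; Chang, Chen and Wu, 2024) have been sharpened by Jirak, Peer and Wu (2026). They reach $\log k=o(T^{1/3})$ when dependence coefficients of order $\log(kT)$ are bounded. That range is optimal even for bounded independent data (Chernozhukov, Chetverikov, Kato and Koike, 2026). With $q$ moments, a result of Kock, reported in Chernozhukov and Chetverikov (2026, Section 1.1), shows that no statistic admits a uniform Gaussian approximation over rectangles unless $\log k=o(T^{(q-2)/(3q-2)})$. For independent data, sample splitting removes the restriction on $k$, but leaves only part of the sample for testing (Kock and Preinerstorfer, 2024, Section 6).

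The first contribution of this paper is a test for dependent data whose size error is bounded uniformly in $k$ (Theorem 1). It needs fewer moments and allows more dependence than Dovì (2021), and it does not require stationarity. The statistic has to be modified, since under four moments the original test can reject a true hypothesis with probability tending to one (Example 1).

The second contribution is to show that the modification preserves power. For every $k$, the $p$-value behaves like that of an infeasible Gaussian test with known covariance (Theorem 2). Under geometric dependence, and for exponents below Kock's threshold, this oracle can be taken to be the Gaussian Sup Score test itself. The third contribution is a detection boundary that continues to hold far beyond that threshold, together with lower bounds (Theorems 3 and 4).

Several ingredients are borrowed. Exponential averages of statistics appear in Andrews and Ploberger (1994), truncation in Catoni (2012), and block sign changes in Canay, Romano and Shaikh (2017). Nasari (2016) uses random weights to reduce skewness. Lindeberg's method for soft maxima is due to Chatterjee (2005) and underlies Chernozhukov, Chetverikov and Kato (2013). The stability of soft-max weights is familiar from McSherry and Talwar (2007). The two steps that are, to my knowledge, new are a dimension-free reduction to independent blocks, proved by a cluster-type expansion (Lemma 2), and dimension-free derivative bounds for the rejection probability itself (Lemma 3).

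**Notation.** $\|\cdot\|_q$ is the $L^q$ norm, $\|\cdot\|_\infty$ is the largest absolute entry of a vector, and $L=\log(2k)$. Scalar functions act on vectors entrywise. The constant $C$ may change between appearances and depends only on $q$ and $K$ in Assumption 1. Limits are taken as $T\to\infty$, and the law of the data may vary with $T$.

**Organisation of the paper.** Section 2 sets out the model. Section 3 presents the test and its properties. Section 4 concludes. All proofs are in the appendices.

## 2 Model

Consider the structural equation and moment conditions
$$y=g(Y,X,\theta)+\varepsilon,\qquad \mathbb E[Z_t\varepsilon_t]=0,\quad t=1,\dots,T,$$
where $g$ is known, $Y$ and $X$ are endogenous and exogenous covariates, and $Z_t$ is a $k\times1$ vector of IVs. Confidence sets are obtained by inverting tests of $H_0:\theta=\theta_0$. Let $\varepsilon_0=y-g(Y,X,\theta_0)$, and define the scores $S_t=Z_t\varepsilon_{0t}$. They have mean zero under $H_0$.

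All conditions below concern the scores. The first stage is unrestricted, so identification may be arbitrarily weak.

## 3 Methodology

### 3.1 The Sup Score Test

Dovì (2021) rejects when $\|T^{-1/2}\sum_tS_t\|_\infty$ exceeds the conditional $(1-\alpha)$ quantile of $\|T^{-1/2}\sum_i\hat A_ie_i\|_\infty$. Here the $\hat A_i$ are sums of demeaned scores over consecutive blocks of length $b_T\lesssim T^{1/4}$, and the $e_i$ are i.i.d. $\mathcal N[0,1]$.

**Example 1.** Let $r=\lceil\log T\rceil$. Let $u_t$ be i.i.d., equal to $0$ with probability $1-r/(2T)$ and otherwise uniform on $\{1,\dots,T^4\}$. Let $\varepsilon_t$ be i.i.d. random signs, independent of $(u_t)$. For each $r$-element set $J\subset\{1,\dots,T^4\}$, define the IV
$$Z_{tJ}=1+T\,\mathbf 1\{u_t\in J\}.$$
The scores are i.i.d. over time, with mean zero, variances at least one and uniformly bounded fourth moments, and $\log k\lesssim\log^2T$. Yet for every $\alpha\in(0,1)$, the Sup Score test rejects with probability tending to one.

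*Proof.* See Appendix A.

This design falls under Example 1 of Dovì (2021), so Theorem 1 there needs stronger tail conditions. Its proof passes from the fourth moments of individual scores to the fourth moment of their maximum.

### 3.2 A Soft Sup Score Test for Dependent Data

Choose a block length $b$ and a gap $m$. Put $d=b+m$ and $n=\lfloor T/d\rfloor$, and define
$$A_i=\frac1{\sqrt b}\sum_{t\in I_i}S_t,\qquad I_i=\{(i-1)d+m+1,\dots,id\},\quad i=1,\dots,n.$$
Let $\psi(z)=\max\{-1,\min\{z,1\}\}$. For a truncation level $\tau$ and i.i.d. scalar weights $w_i$, set $x_i=w_i\psi(A_i/\tau)$. The maximum is replaced by the soft maximum
$$F(z)=\log\Big(\frac1k\sum_{j=1}^k\cosh z_j\Big),\qquad \|z\|_\infty-L\le F(z)\le\|z\|_\infty .\tag{1}$$

Let $e_{0i}=1$, and let $e_{li}$, $1\le l\le B$, be i.i.d. random signs. Let $\xi$ have the logistic distribution function $\Lambda(z)=1/(1+e^{-z})$. The weights, the signs, $\xi$ and the data are mutually independent. For a bandwidth $h$, define
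$$\mathcal R_l=F\Big(\sum_{i=1}^ne_{li}x_i\Big),\qquad \hat p=\frac1{B+1}\sum_{l=0}^B\Lambda\Big(\frac{\mathcal R_l-\mathcal R_0}{h}-\xi\Big).$$
The decision rule is
$$\text{Reject }H_0\iff\hat p<\alpha .$$

**Assumption 1.** Fix $q\in(2,4]$, $K<\infty$, and a concave, nondecreasing, unbounded function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$.

i. $S_t=\mathcal G_t(\dots,u_{t-1},u_t)$ for measurable maps $\mathcal G_t$ and independent random elements $u_t$, and each $S_{tj}$ is in $L^q$.

ii. Let $S_t^{(s)}$ be $S_t$ with $u_s$ replaced by an independent copy, and let $\delta_j(r)=\max_t\|S_{tj}-S_{tj}^{(t-r)}\|_q$. Then
$$\sum_{r'\ge r}\delta_j(r')\le Ke^{-\varphi(r)}\quad\text{for all } j \text{ and all } r\ge0.$$

**Assumption 2.**

i. $n,\tau,h,B\ge1$, and $d\,\varphi(T)\ge30\,T$.

ii. $|w_i|\le1$ and $\mathbb E w_i>0$. If $q>3$, then also $\mathbb Ew_i^3=0$.

Assumption 1 uses the physical dependence measure of Wu (2005), one score at a time. The uniform geometric moment contraction in Dovì (2021) implies it with $q=4$ and linear $\varphi$. I call linear $\varphi$ *geometric dependence*. The choices $\varphi(r)=r^a$ with $0<a<1$, and $\varphi(r)=a\log(1+r)$ with $a>0$, are also allowed.

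Under geometric dependence, Assumption 2.i only asks that $d$ exceed a constant. For $q\le3$, the weights may be constant. For any $q$ and any $J>1$, Assumption 2.ii holds for
$$w_i=\begin{cases}J^{-2}&\text{with probability }J^3/(1+J^3),\\-J^{-1}&\text{otherwise.}\end{cases}\tag{2}$$
Write $\gamma_1=\mathbb Ew_i$ and $\gamma_2=\|w_i\|_2$. For the weights in (2), $\gamma_2\sim J^{-2}$ and $\gamma_1^2/\gamma_2^2=(J-1)^2/(J^2-J+1)\to1$ as $J\to\infty$.

The main result is stated in terms of
$$\Delta=\frac nh\Big(\tau^{-q}+e^{-\varphi(m)/2}\Big).$$

**Theorem 1.** Under Assumptions 1 and 2 and $H_0$, for every $k\ge1$,
$$\sup_{\alpha\in(0,1)}\big|\mathbb P(\text{Reject }H_0)-\alpha\big|\le C\Delta .$$

*Proof.* See Appendix B.

Neither $C$ nor $\Delta$ involves $k$ or $B$. For example, take $q=4$, geometric dependence, $b=m=\lceil\log^2T\rceil$, $h=1$ and $\tau=\sqrt n$. The size error is then $O(T^{-1}\log^2T)$, however many IVs are used.

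### 3.3 Power

A size guarantee for a randomised test is only useful together with a power guarantee. From now on the scores are *stationary*, meaning that the $u_t$ are i.i.d. and $\mathcal G_t$ does not depend on $t$. Define
$$\mu=\mathbb ES_t,\quad\Sigma=\mathbb V[A_1],\quad\sigma^2=\max_j\Sigma_{jj},\quad\beta=\frac{\gamma_2\sqrt n}{\tau},\quad\vartheta=\frac{\gamma_1}{\gamma_2}\sqrt{nb}\,\mu .$$
The matrix $\Sigma$ equals the long-run covariance if the scores are serially uncorrelated, and otherwise approaches it entrywise as $b\to\infty$. Let $G\sim\mathcal N[0,\Sigma]$ and $\omega=\mathbb E\|G\|_\infty$, so that $\omega\le\sigma\sqrt{2L}$.

Consider an oracle who knows $\Sigma$ and observes $G+\vartheta$. With $(G',\xi')$ an independent copy of $(G,\xi)$, the oracle's soft and ordinary Sup Score $p$-values are
$$p^{*}=\mathbb P\big(F(\beta G')+h\xi'>F(\beta(G+\vartheta))+h\xi\,\big|\,G,\xi\big),\qquad p^{\sup}=\mathbb P\big(\|G'\|_\infty>\|G+\vartheta\|_\infty\,\big|\,G\big).$$
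Let $\mathcal W$ denote the 1-Wasserstein distance between the laws of two random variables.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, the scores are stationary, and $\sqrt b\|\mu\|_\infty\le\tau/2$. Then, for every $k$,
$$\mathcal W(\hat p,p^*)\le C\Big(\Delta+\frac{\beta\sqrt b\,\|\mu\|_\infty}{h}+\frac1B\Big)^{1/2}.$$
If also $\min_j\Sigma_{jj}\ge\sigma_0^2>0$, then $\mathcal W(p^*,p^{\sup})\le C\sqrt L\,(L+h)/(\sigma_0\beta)$.

*Proof.* See Appendix C.

Let $\mu_{(s)}$ be the $s$th largest of $|\mu_1|,\dots,|\mu_k|$.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and the scores are stationary. Let $\Delta\to0$, $n\to\infty$, $m/b\to0$, $\gamma_1/\gamma_2\to1$, $\operatorname{ess\,sup}|w_i|\to0$ and $B\ge2/\alpha$. Fix $\eta>0$ and any sequence $\kappa_T\to\infty$. Define $s$ and $t_T$ in either of the following ways.

i. $s=1$ and $t_T=(1+\eta)\big(\omega+L/\beta\big)+\kappa_T(\sigma+h/\beta)$.

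ii. $1\le s\le k$ and $t_T=(1+\eta)\big(\beta\sigma^2/2+\log(k/s)/\beta\big)+\kappa_T(\sigma+h/\beta)$.

If $t_T=o(\tau\sqrt n)$ and $\sqrt T\mu_{(s)}\ge t_T$, then $\mathbb P(\text{Reject }H_0)\to1$.

*Proof.* See Appendix D, which also proves the next two corollaries.

Under geometric dependence, one tuning rule serves all three theorems. It does not use $K$ or the rate of decay. Given $1\le D=o(T)$, take the weights in (2) and
$$m=\lceil\log^2(T/D)\rceil,\quad b=m^2,\quad h=D,\quad J^2=\log(T/D),\quad\tau^q=\frac nD\log(T/D),\quad B\to\infty.\tag{3}$$

**Corollary 1.** Suppose that the scores are stationary and satisfy Assumption 1 with linear $\varphi$, and use (3).

i. The size tends to $\alpha$ for every sequence $k$.

ii. If $D=L=o(T)$, then for any $\eta>0$ and $\kappa_T\to\infty$, the power tends to one whenever
$$\|\mu\|_\infty\ge\frac{(1+\eta)\,\omega+\kappa_T\sigma}{\sqrt T}+\Big(\frac LT\Big)^{1-1/q}\log^3\frac TL .\tag{4}$$

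iii. Let $D=L\le T^c$ with $c<(q-2)/(3q-2)$. If $\min_j\Sigma_{jj}$ is bounded away from zero and $\|\mu\|_\infty=O(\sqrt{L/T})$, then $\mathcal W(\hat p,p^{\sup})\to0$, with $\vartheta=(1-o(1))\sqrt T\mu$.

With four moments, part iii covers every $c<1/5$. The last term in (4) is $o(\sqrt{L/T})$, and the leading term adapts to the correlation between the scores through $\omega$.

**Corollary 2.** Suppose that the scores are stationary and satisfy Assumption 1, and that $\sigma\le\bar\sigma$ for a constant $\bar\sigma>0$. Let $D\to\infty$ with $D=o(\varphi(T))$. There is a tuning, not depending on $k$, under which the size tends to $\alpha$ and, for any $\eta>0$, the power tends to one whenever
$$\mu_{(s)}\ge(1+\eta)\,\bar\sigma\sqrt{2D/T}\quad\text{for some }s\ge ke^{-D}.$$

Thus power depends on the share $s/k$ of relevant IVs, and $k$ itself remains unrestricted.

### 3.4 Lower Bounds

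Let $\mathcal P$ be the class of stationary score processes that satisfy Assumption 1 with given $q$, $\varphi$ and $K\ge3$.

**Theorem 4.** Consider any sequence of tests based on the scores, possibly randomised, whose size over $\{P\in\mathcal P:\mu=0\}$ is at most $\alpha+o(1)$. In each case below, $\mathcal P$ contains alternatives with the stated property against which the power is at most $\alpha+o(1)$.

i. If $k/s\to\infty$ and $\eta\in(0,1)$: $\sigma=1$ and $\mu_{(s)}=(1-\eta)\sqrt{2\log(k/s)/T}$.

ii. If $L\to\infty$, $L\le T$, and $C_0$ is any constant: for some $c_0>0$ depending on $C_0$, and all large $T$,
$$\|\mu\|_\infty\ge\frac{C_0\,\omega+L^{1/4}\sigma}{\sqrt T}+c_0\Big(\frac LT\Big)^{1-1/q}.$$

iii. If $\log(k/s)\ge(q+1)(\varphi(T)+\log T)$: $\mu_{(s)}\ge1/2$.

*Proof.* See Appendix E.

Part i is classical (see Ingster and Suslina, 2003), and shows that the leading constants in Corollaries 1 and 2 are sharp. Part ii shows that the last term in (4) is necessary up to its logarithm. Part iii shows that the range $\log(k/s)=o(\varphi(T))$ is of optimal order whenever $\varphi(T)\gtrsim\log T$.

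## 4 Conclusion

A truncated and smoothed Sup Score test has asymptotically exact size with any number of IVs, under heavy tails and serial dependence. The number of IVs affects only power, and the share of relevant IVs needed for consistency is determined by the decay of dependence.

The results have limitations. The test is randomised, the constants are not optimised, and I have not studied its performance in samples of macroeconomic size. The hypothesis fixes all of $\theta$, so subvector inference requires projection. Estimated controls, which Ding, Yang and Guo (2026) allow in their range of $k$, are not covered.

## Appendix A: Proof of Example 1

Since $\mathbb P(u_t\in J)=r^2/(2T^5)$, we have $\mathbb EZ_{tJ}^4\le8+4r^2/T$. Also $k\le T^{4r}$.

Let $\mathcal T=\{t\le T:u_t\ne0\}$ and $R=|\mathcal T|$. With probability tending to one, $r/4\le R\le r$, the values $u_t$ on $\mathcal T$ are distinct, and the dates in $\mathcal T$ lie in distinct blocks $i(t)$. On this event, every subset of $\mathcal T$ equals $\{t:u_t\in J\}$ for some $J$. Choosing the dates at which $\varepsilon_t$ has its majority sign on $\mathcal T$ gives
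$$\Big\|\sum_tS_t\Big\|_\infty\ge\frac{TR}2-\Big|\sum_t\varepsilon_t\Big|=TR\Big(\frac12-o_P(1)\Big).$$

Every sample mean is at most $R+1$ in absolute value. Hence
$$\Big\|\sum_i\hat A_ie_i\Big\|_\infty\le T\max_\pm\sum_{t\in\mathcal T}(\pm\varepsilon_te_{i(t)})_++O_P(\sqrt T)+b_T(R+1)\Big|\sum_ie_i\Big| .$$
By the law of large numbers, the right-hand side is $TR\{(2\pi)^{-1/2}+o_P(1)\}$. By Markov's inequality, the same upper bound holds for its conditional $(1-\alpha)$ quantile. Since $(2\pi)^{-1/2}<1/2$, the claim follows. ∎

## Appendix B: Proof of Theorem 1

Group the innovations as $v_0=(u_t)_{t\le0}$ and $v_i=(u_t)_{(i-1)d<t\le id}$. For $0\le r\le i$, let $\mathbb E_{i,r}$ be the expectation conditional on $v_{i-r},\dots,v_i$. Put
$$\zeta_i=\psi(A_i/\tau),\qquad\bar\zeta_i=\mathbb E_{i,0}\zeta_i,\qquad\bar x_i=w_i\bar\zeta_i .$$
The $\bar x_i$ are independent and take values in $[-1,1]^k$.

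**Lemma 1.** $\|A_{ij}-\mathbb EA_{ij}\|_q\le C$ and $\|\zeta_{ij}-\mathbb E_{i,r}\zeta_{ij}\|_2\le Ce^{-\varphi(m)/2-15r}$.

*Proof.* Let $\Pi_s=\mathbb E[\,\cdot\mid u_s,u_{s+1},\dots]-\mathbb E[\,\cdot\mid u_{s+1},\dots]$. By Jensen's inequality, $\|\Pi_sS_{tj}\|_q\le\delta_j(t-s)$, where $\delta_j$ is zero at negative lags.

For $r<i$, the difference $A_{ij}-\mathbb E_{i,r}A_{ij}$ is the sum of the martingale differences $\Pi_sA_{ij}$ over $s\le(i-r-1)d$. All lags $t-s$ involved exceed $m+rd$. Put $\Theta=Ke^{-\varphi(m+rd)}$ and $c_s=\sum_{t\in I_i}\delta_j(t-s)$. Over this range of $s$, we have $c_s\le\Theta$ and $\sum_sc_s\le b\Theta$. The Burkholder and Minkowski inequalities give
$$\|A_{ij}-\mathbb E_{i,r}A_{ij}\|_q^2\le Cb^{-1}\sum_sc_s^2\le C\Theta^2 .$$
The same argument over all $s$, with $\Theta=K$, proves the first claim.

Conditional expectation is an $L^2$ projection, and $\psi(\cdot/\tau)$ is 1-Lipschitz. Hence $\|\zeta_{ij}-\mathbb E_{i,r}\zeta_{ij}\|_2\le C\Theta$. By monotonicity, $\varphi(m+rd)\ge\{\varphi(m)+\varphi(rd)\}/2$. By concavity, $\varphi(rd)\ge rd\,\varphi(T)/T\ge30r$. This proves the second claim for $r<i$. For $r=i$, its left-hand side is zero. ∎

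For signed indices $a=(j,\pm)$, write $z_a=\pm z_j$ and $p_a(z)=e^{z_a}/\sum_{a'}e^{z_{a'}}$. For a probability vector $\nu$ on these indices and a scalar function $\phi$, write $\langle\phi(z)\rangle_\nu=\sum_a\nu_a\phi(z_a)$. Then $F(z+z')-F(z)=\log\langle e^{z'}\rangle_{p(z)}$, so the directional derivatives of $F$ are cumulants. It follows that, for $1\le r\le4$,
$$|F(z+z')-F(z)|\le\log\langle e^{|z'|}\rangle_{p(z)},\qquad p_a(z+z')\le e^{2\|z'\|_\infty}p_a(z),\qquad|\nabla^rF(z)[z']|\le C\langle|z'|^r\rangle_{p(z)}.\tag{B.1}$$
Here $\nabla^rF(z)[z']$ is the $r$th derivative in the direction $z'$.

When $k$ is unrestricted, $\zeta_i-\bar\zeta_i$ need not be small in all coordinates. The next lemma shows that it is small in the coordinates that a soft maximum weights.

**Lemma 2.** Let $\nu=\nu(v_1,\dots,v_n)$ be a probability vector. Suppose that changing one $v_i$ changes each $\nu_a$ by a factor of at most $e^{12}$. Then
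$$\mathbb E\log\Big\langle\exp\sum_{i=1}^n|\zeta_i-\bar\zeta_i|\Big\rangle_\nu\le Cne^{-\varphi(m)/2}.$$

*Proof.* Fix $a$. For $1\le r\le i$, let $H_{i,r}=|\mathbb E_{i,r}\zeta_{ia}-\mathbb E_{i,r-1}\zeta_{ia}|$. This is a function of $v_{i-r},\dots,v_i$, and Lemma 1 gives $\mathbb EH_{i,r}\le Ce^{-\varphi(m)/2-15r}$. Moreover, $|\zeta_{ia}-\bar\zeta_{ia}|\le\min\{2,\sum_rH_{i,r}\}$.

Let $V_i=\exp\sum_{i'\le i}|\zeta_{i'a}-\bar\zeta_{i'a}|$, with $V_0=V_{-1}=1$. Since $e^z\le1+4z$ on $[0,2]$ and $V_{i-1}\le e^{2r}V_{i-r-1}$,
$$V_i\le V_{i-1}+\sum_{r=1}^i4e^{2r}H_{i,r}V_{i-r-1}.$$
By induction,
$$V_n\le\sum_{\mathcal I}\ \prod_{[i-r,i]\in\mathcal I}4e^{2r}H_{i,r}.$$
The sum runs over all families $\mathcal I$ of pairwise disjoint integer intervals $[i-r,i]\subset[0,n]$ with $r\ge1$, including the empty family.

Fix such a family, and let $\mathcal U$ be its union. By hypothesis,
$$\nu_a\le e^{12|\mathcal U|}\,\mathbb E[\nu_a\mid v_i,\ i\notin\mathcal U].$$
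This conditional expectation and the factors $H_{i,r}$ depend on disjoint sets of innovations, so they are independent. Since the intervals of a family have distinct right endpoints,
$$\mathbb E[\nu_aV_n]\le\mathbb E[\nu_a]\prod_{i=1}^n\Big(1+\sum_{r=1}^i4e^{14r+12}\,\mathbb EH_{i,r}\Big)\le\mathbb E[\nu_a]\exp\big(Cne^{-\varphi(m)/2}\big).$$
Sum over $a$, use $\sum_a\nu_a=1$, and apply Jensen's inequality. ∎

Now fix $\alpha$ and the signs. For any array $x=(x_1,\dots,x_n)$, put $z_l=\sum_ie_{li}x_i$ and $\rho_l=F(z_l)/h$. Let $c=c(x)$ be the unique solution of
$$\frac1{B+1}\sum_{l=0}^B\Lambda(\rho_l-c)=\alpha.\tag{B.2}$$
It is smooth by the implicit function theorem. The test rejects exactly when $\rho_0+\xi>c$. Averaging over $\xi$, the rejection probability is
$$f(x)=\Lambda(\rho_0-c).$$
Define probabilities $\pi_l\propto\Lambda'(\rho_l-c)$, $0\le l\le B$, and put $\nu(x)=\frac12p(z_0)+\frac12\sum_l\pi_lp(z_l)$.

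**Lemma 3.** For all arrays $x,x'$:

a. $|f(x')-f(x)|\le h^{-1}\log\langle\exp\sum_i|x_i'-x_i|\rangle_{\nu(x)}$.

b. $\nu_a(x')\le\nu_a(x)\exp(6\sum_i\|x_i'-x_i\|_\infty)$.

c. For $1\le r\le4$, the derivatives with respect to $x_i$ satisfy $|\nabla_i^rf(x)[z]|\le Ch^{-1}\langle|z|^r\rangle_{\nu(x)}$.

*Proof.* The logistic function satisfies $|\Lambda''|\le\Lambda'$, and $|\Lambda^{(r)}|\le C\Lambda'$ for $1\le r\le5$. The first bound says that $\log\Lambda'$ is 1-Lipschitz. Integrating gives, for all real $s$ and $t$,
$$\Lambda'(t)(1-e^{-s})\le\Lambda(t+s)-\Lambda(t)\le\Lambda'(t)(e^s-1).$$
Let $\rho_l'$ and $c'$ correspond to $x'$. Subtract the two versions of (B.2), and apply these inequalities with $t=\rho_l-c$ and $s=(\rho_l'-\rho_l)-(c'-c)$. This yields $e^{\pm(c'-c)}\le\sum_l\pi_le^{\pm(\rho_l'-\rho_l)}$.

Put $E=\exp\sum_i|x_i'-x_i|$. By (B.1), $h\ge1$ and Jensen's inequality,
$$|\rho_l'-\rho_l|\le h^{-1}\log\langle E\rangle_{p(z_l)},\qquad|c'-c|\le h^{-1}\log\sum_l\pi_l\langle E\rangle_{p(z_l)}.$$
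Part a follows from $\Lambda'\le1/4$ and the concavity of the logarithm.

For part b, let $\epsilon=\sum_i\|x_i'-x_i\|_\infty$. Each $\rho_l-c$ moves by at most $2\epsilon$, so each $\pi_l$ changes by a factor of at most $e^{4\epsilon}$. Each $p_a(z_l)$ changes by a factor of at most $e^{2\epsilon}$.

For part c, let superscripts denote derivatives in the direction $z$. Put $N_l=\langle|z|^r\rangle_{p(z_l)}^{1/r}$ and $N=(\sum_l\pi_lN_l^r)^{1/r}$. By (B.1), $|\rho_l^{(s)}|\le CN_l^s/h$ for $1\le s\le r$. Differentiating (B.2) $s$ times gives
$$c^{(s)}=\sum_l\pi_l\Big\{\rho_l^{(s)}+\sum_{P}\frac{\Lambda^{(|P|)}}{\Lambda'}(\rho_l-c)\prod_{Q\in P}(\rho_l-c)^{(|Q|)}\Big\},$$
where $P$ runs over the partitions of $\{1,\dots,s\}$ with at least two parts. Induction on $s$, using $h\ge1$, gives
$$|c^{(s)}|\le Ch^{-1}\sum_l\pi_l(N_l+N)^s\le CN^s/h .$$
The chain rule then yields $|f^{(r)}|\le C(N_0+N)^r/h\le C\langle|z|^r\rangle_{\nu(x)}/h$. ∎

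*Proof of Theorem 1.* Condition on the weights and signs. By Lemma 3.b, $\nu(\bar x)$ satisfies the hypothesis of Lemma 2. Since $|x_i-\bar x_i|\le|\zeta_i-\bar\zeta_i|$, Lemma 3.a gives
$$\mathbb E|f(x)-f(\bar x)|\le C\Delta .$$

Let $r=\lceil q\rceil\in\{3,4\}$. Both $|\psi(z)-z|$ and $|\psi(z)|^r$ are at most $|z|^q$. Under $H_0$, Lemma 1 therefore gives
$$|\mathbb E\bar x_{ij}|+\mathbb E|\bar x_{ij}|^r\le C\tau^{-q}.\tag{B.3}$$

Let $e_i^*$ be new independent signs, and replace $\bar x_i$ by $e_i^*\bar x_i$ one block at a time. At step $i$, condition on the other blocks and on all $e_{li}$, and write $f_i$ for $f$ as a function of block $i$. The expectation changes by $\frac12\mathbb E[f_i(\bar x_i)-f_i(-\bar x_i)]$. Expand around zero with a remainder of order $r$.

- The even terms cancel.
- The linear term is at most $C\tau^{-q}/h$, by Lemma 3.c and (B.3).
- If $r=4$, the cubic term has mean zero, because $\mathbb Ew_i^3=0$ and $w_i$ is independent of $\bar\zeta_i$.
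- By Lemma 3.b and 3.c, the remainder is at most $Ch^{-1}\langle|\bar x_i|^r\rangle_\nu$, with $\nu$ evaluated at the array whose $i$th block is zero. This $\nu$ is independent of $\bar x_i$, so (B.3) bounds the expectation by $C\tau^{-q}/h$.

The $n$ replacements thus change $\mathbb Ef$ by at most $C\Delta$.

After the replacements, the products $e_{li}e_i^*$, for $0\le l\le B$ and $1\le i\le n$, are i.i.d. signs independent of $\bar x$. So $\rho_0,\dots,\rho_B$ are exchangeable. As $c$ is a symmetric function of them, (B.2) gives $\mathbb E\Lambda(\rho_0-c)=\alpha$. ∎

## Appendix C: Proof of Theorem 2

Lemmas 1 and 2 do not use $H_0$. Let $\bar{\mathcal R}_l=F(\sum_ie_{li}\bar x_i)$. Apply (B.1) and Lemma 2 with $\nu=p(\sum_ie_{li}\bar x_i)$, conditionally on the weights and signs. This gives
$$\mathbb E|\mathcal R_l-\bar{\mathcal R}_l|\le Ch\Delta.\tag{C.1}$$

Put $M=\sqrt b\,\mu$ and $\zeta_i^\circ=\bar\zeta_i-M/\tau$. Let $\vartheta_0=\vartheta$ and $\vartheta_l=0$ for $l\ge1$, and define
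$$\mathcal R_l^\circ=F\Big(\beta\vartheta_l+\sum_ie_{li}w_i\zeta_i^\circ\Big).$$
The vector $(\sum_ie_{li}w_i)M/\tau$ has mean $\beta\vartheta_l$, and $\sum_ie_{li}w_i$ has variance at most $n\gamma_2^2$. Since $F$ is 1-Lipschitz for $\|\cdot\|_\infty$,
$$\mathbb E|\mathcal R_l-\mathcal R_l^\circ|\le Ch\Delta+\beta\|M\|_\infty.\tag{C.2}$$
Let $\xi_0=\xi,\xi_1,\xi_2,\dots$ be independent logistic variables, and let $G_0,G_1,G_2$ be independent copies of $G$.

**Lemma 4.** If $\|M\|_\infty\le\tau/2$, the total variation distance between $(\mathcal R_l^\circ+h\xi_l)_{l=0,1,2}$ and $(F(\beta(G_l+\vartheta_l))+h\xi_l)_{l=0,1,2}$ is at most $C\Delta$.

*Proof.* Fix a Borel set $E\subset\mathbb R^3$ and define
$$\chi(z_0,z_1,z_2)=\mathbb P\big((F(z_l+\beta\vartheta_l)+h\xi_l)_{l=0,1,2}\in E\big).$$
The first four derivatives of the logistic density are integrable. So $\chi$ is a function of the three numbers $F(z_l+\beta\vartheta_l)/h$, with derivatives up to order four bounded uniformly in $E$. The absolute first and second partial derivatives of $F$ sum to at most $1$ and $2$, respectively. Hence those of $\chi$ sum to at most $C/h$.

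For $r=\lceil q\rceil$ and $0\le s\le1$, the chain rule and (B.1) give
$$|\nabla^r\chi(z+sz')[z']|\le\frac Ch\sum_l\langle|z_l'|^r\rangle_{p(z_l+sz_l'+\beta\vartheta_l)}\le\frac Ch\sum_l\langle|z_l'|^re^{2|z_l'|}\rangle_{p(z_l+\beta\vartheta_l)}.\tag{C.3}$$
The second step uses $1/\langle e^{sz'}\rangle\le\langle e^{|z'|}\rangle$ and Chebyshev's association inequality $\langle|z'|^re^{|z'|}\rangle\langle e^{|z'|}\rangle\le\langle|z'|^re^{2|z'|}\rangle$.

I compare $W_i=(e_{li}w_i\zeta_i^\circ)_{l=0,1,2}$ with independent vectors $W_i'\sim\mathcal N[0,I_3\otimes\gamma_2^2\Sigma/\tau^2]$, whose sum has the law of $(\beta G_l)_{l=0,1,2}$. Put $U=(A_i-M)/\tau$ and $\tilde U=\zeta_i-M/\tau$. Then $|\tilde U_j|\le\min\{|U_j|,3/2\}$, and $\tilde U_j=U_j$ whenever $|U_j|\le1/2$. By Lemma 1,
$$|\mathbb E\tilde U_j|+|\mathbb E\tilde U_j\tilde U_{j'}-\Sigma_{jj'}/\tau^2|+\mathbb E|\tilde U_j|^r\le C\tau^{-q}.\tag{C.4}$$
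Also $\zeta_i^\circ=\mathbb E_{i,0}\tilde U$ and $\|\zeta_{ij}^\circ-\tilde U_j\|_2\le Ce^{-\varphi(m)/2}$. Three facts follow.

- The first and second moments of $W_i$ and $W_i'$ differ entrywise by at most $Ch\Delta/n$.
- If $r=4$, all third moments of both vectors vanish.
- Every coordinate $W$ of either vector satisfies $\mathbb E|W|^re^{2|W|}\le C\tau^{-q}$.

Replace $W_i$ by $W_i'$ one at a time in $\mathbb E\chi(\sum_iW_i)$, expanding around the sum of the other terms. By these facts and (C.3), each step costs at most $C\Delta/n$. ∎

*Proof of Theorem 2.* Let $\Delta'=\Delta+\beta\|M\|_\infty/h$. We may assume $\Delta'\le1$ and $B\ge2$. Put $Q_l=\mathcal R_l+h\xi_l$. Shifting $h\xi_l$ by $t$ changes its law by at most $C|t|/h$ in total variation. So, by (C.2) and Lemma 4, $(Q_0,Q_1,Q_2)$ is within $C\Delta'$ of the Gaussian-based triple in Lemma 4.

Let $\Psi(t)=\mathbb P(F(\beta G)+h\xi>t)$ and $\Gamma_l=\mathbf 1\{Q_l>Q_0\}-\Psi(Q_0)$. For the Gaussian-based triple, the analogue of $\mathbb E\Gamma_1\Gamma_2$ is zero. Hence $|\mathbb E\Gamma_1\Gamma_2|\le C\Delta'$.

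Up to an error of $1/(B+1)$, $\hat p$ is the expectation of $B^{-1}\sum_{l\ge1}\mathbf 1\{Q_l>Q_0\}$ over $\xi_1,\dots,\xi_B$. Since $\Gamma_1,\dots,\Gamma_B$ are exchangeable,
$$\mathbb E|\hat p-\Psi(Q_0)|\le\frac1{B+1}+\Big(\frac1B+C\Delta'\Big)^{1/2}.$$
The law of $\Psi(Q_0)$ is within $C\Delta'$ of that of $p^*$ in total variation. This proves the first claim.

By (1), the events that define $p^*$ and $p^{\sup}$ can differ only if
$$\big|\|G'\|_\infty-\|G+\vartheta\|_\infty\big|\le(L+h|\xi-\xi'|)/\beta .$$
Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017), applied to $(G',-G')$, states that $\|G'\|_\infty$ falls in any interval of length $\epsilon$ with probability at most $\epsilon(\sqrt{2L}+2)/\sigma_0$. Conditioning on $(G,\xi,\xi')$ gives $\mathbb E|p^*-p^{\sup}|\le C\sqrt L(L+h)/(\sigma_0\beta)$. ∎

## Appendix D: Proofs of Theorem 3 and the Corollaries

*Proof of Theorem 3.* It suffices to show that $(\mathcal R_0-\mathcal R_1)/h\to\infty$ in probability, since then $\hat p\le\alpha/2+o_P(1)$. By (C.1), $\mathcal R_l$ may be replaced by $\bar{\mathcal R}_l$.

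Fix $\eta'\in(0,1/2)$ with $(1-\eta')(1+\eta)>1$. Define
$$\lambda=\mathbb E\bar\zeta_1,\qquad z=\sum_i\bar x_i,\qquad\bar z=\mathbb Ez=n\gamma_1\lambda,\qquad\mathcal A=\log\frac1k\sum_je^{(1-\eta')|\bar z_j|}\ge0.$$
Since $\psi$ is 1-Lipschitz, $\mathbb E\bar x_{ij}^2\le\gamma_2^2(\sigma^2/\tau^2+\lambda_j^2)$.

*The statistic.* Take probabilities $\pi_j\propto e^{(1-\eta')|\bar z_j|}$, and signs $\epsilon_j$ with $\epsilon_j\bar z_j=|\bar z_j|$. By $\cosh z_j\ge e^{\epsilon_jz_j}/2$ and Jensen's inequality,
$$\bar{\mathcal R}_0\ge\mathcal A-\log2+\eta'\sum_j\pi_j|\bar z_j|+\sum_j\pi_j\epsilon_j(z_j-\bar z_j).$$
The last sum has mean zero and standard deviation at most $\beta\sigma+(\gamma_2/\gamma_1)n^{-1/2}\sum_j\pi_j|\bar z_j|$. Since $n\to\infty$,
$$\bar{\mathcal R}_0\ge\mathcal A-O_P(1+\beta\sigma).\tag{D.1}$$

Suppose $s$ coordinates satisfy $|M_j|\ge y$, where $0\le y\le\tau/2$. Monotonicity of $\psi$ and the argument for (C.4) give $|\lambda_j|\ge y/\tau-C\tau^{-q}$ for these coordinates. Hence
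$$\mathcal A\ge(1-\eta')n\gamma_1y/\tau-\log(k/s)-o(h).\tag{D.2}$$
Because $nb/T\to1$, the choice $y=t\sqrt{b/T}$ gives $n\gamma_1y/\tau=(1-o(1))\beta t$.

*The sign-changed statistic.* We have $\mathbb Ee^{\bar{\mathcal R}_1}=k^{-1}\sum_j(\mathbb E\cosh\bar x_{1j})^n$. Since $\bar x_{1j}\to0$ uniformly,
$$(\mathbb E\cosh\bar x_{1j})^n\le\exp\big\{(1+o(1))\beta^2\sigma^2/2+n\gamma_2^2\lambda_j^2\big\}.$$
Moreover, $n\gamma_2^2\lambda_j^2\le(\gamma_2^2/\gamma_1)|\bar z_j|$ and $\gamma_2^2/\gamma_1\to0$. The inequalities of Jensen and Markov now give
$$\bar{\mathcal R}_1\le(1+o(1))\beta^2\sigma^2/2+o(1)\mathcal A+O_P(1).\tag{D.3}$$

*Case ii.* Take $y=t_T\sqrt{b/T}=o(\tau)$ in (D.2). Then (D.1)–(D.3) give, for large $T$,
$$\bar{\mathcal R}_0-\bar{\mathcal R}_1\ge\{\kappa_T/2-O_P(1)\}(\beta\sigma+h),\tag{D.4}$$
which suffices.

*Case i.* By passing to subsequences, it is enough to treat two situations.

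If $\|M\|_\infty>\tau/2$, take $y=\tau/2$. The condition $t_T=o(\tau\sqrt n)$ implies $L+h+\beta\sigma=o(n\gamma_1)$. Also $\beta^2\sigma^2\le Cn\gamma_2^2=o(n\gamma_1)$. By (D.1)–(D.3), $\bar{\mathcal R}_0-\bar{\mathcal R}_1\ge n\gamma_1/5$ with probability tending to one, and $n\gamma_1/h\to\infty$.

If $\|M\|_\infty\le\tau/2$, take $y=\|M\|_\infty$, which corresponds to $t=\sqrt T\|\mu\|_\infty\ge t_T$. Gaussian concentration gives $\|G\|_\infty=\omega+O_P(\sigma)$. By (1), (C.1), (C.2) and Lemma 4,
$$\bar{\mathcal R}_1\le\beta\omega+O_P(\beta\sigma+h+\beta\|M\|_\infty).$$
Since $\|M\|_\infty\le t/\sqrt n$, combining this with (D.1) and (D.2) again gives (D.4). ∎

*Proof of Corollary 1.* Under (3), Assumption 2 holds for large $T$, and $\Delta=O(1/\log(T/D))$. This proves part i.

Now let $D=L$. The conditions of Theorem 3 on the tuning hold, and substitution gives
$$\frac{L}{\beta\sqrt T}\asymp\Big(\frac LT\Big)^{1-1/q}\Big(\log\frac TL\Big)^{3-3/q}.$$
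For part ii, we may assume $\kappa_T\le\log^{1/2}(T/L)$. Then (4) implies $\sqrt T\|\mu\|_\infty\ge t_T$ for large $T$. Also $t_T=O(\kappa_T\sqrt L)=o(\tau\sqrt n)$, so Theorem 3.i applies.

For part iii, the display shows that $L^{3/2}/\beta$ equals $L^{3/2-1/q}T^{1/q-1/2}$ up to logarithms, and so tends to zero. Moreover, $\|M\|_\infty=O(\sqrt{L/n})=o(\tau)$ and $\beta\|M\|_\infty/h=O(1/\tau)\to0$. Theorem 2 applies. ∎

*Proof of Corollary 2.* Since $\varphi(T)\le T\varphi(1)$, we have $T/D\to\infty$. Put $d=\lceil T/(a_TD)\rceil$ and $m=\lceil d/a_T\rceil$. Let $a_T\to\infty$ so slowly that $\varphi(T)/(a_TD)\to\infty$ and $a_Te^{-\varphi(m)/2}\to0$. Then $d\varphi(T)/T\to\infty$, $n\sim a_TD$ and $m/b\to0$.

Use the weights in (2), take $B\ge2/\alpha$, and choose $\tau$ so that $\beta=\sqrt{2D}/\bar\sigma$. Then $\tau\asymp\gamma_2\sqrt{a_T}$ and
$$\Delta\asymp\frac Dh\Big(\gamma_2^{-q}a_T^{1-q/2}+a_Te^{-\varphi(m)/2}\Big).$$
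Let $J$ and $D/h$ tend to infinity so slowly that $h\ge1$, $\tau\to\infty$ and $\Delta\to0$. Theorem 1 gives the size.

Apply Theorem 3.ii with $\eta/2$ in place of $\eta$ and a sufficiently slow $\kappa_T$. Then $t_T\le(1+\eta/2+o(1))\bar\sigma\sqrt{2D}=o(\tau\sqrt n)$, which gives the power. ∎

## Appendix E: Proof of Theorem 4

Take $N=\lfloor k/s\rfloor$ independent scalar series and repeat each $s$ times. Fill any remaining coordinates with a further independent null series. Under the null, each series has law $P_0$ on $t=1,\dots,T$. Under the $i$th alternative, series $i$ has law $P_1$ instead.

Let $\ell=dP_1/dP_0$, and let $\ell_i$ be its value at series $i$. For any $y>0$, the average $N^{-1}\sum_i\ell_i\mathbf 1\{\ell_i\le y\}$ has null mean at most $1$ and null variance at most $y/N$. So the power averaged over the $N$ alternatives is at most
$$\alpha+o(1)+\sqrt{y/N}+P_1(\ell>y).$$
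In each case it suffices to choose $P_0$, $P_1$ and $y$ so that the last two terms vanish.

*Part i.* Let the series be i.i.d. Gaussian with unit variance, with mean zero under $P_0$ and the stated mean under $P_1$. Under $P_1$, $\log\ell=\{(1-\eta)^2+o_P(1)\}\log(k/s)$. Take $y=(k/s)^{1-\eta}$.

*Part ii.* Let $s=1$. For a fixed $\epsilon\in(0,1/e)$, put $p_1=L/\{4T\log(1/\epsilon)\}$ and $p_0=\epsilon p_1$. Let the series be $p_1^{-1/q}(\iota_t-p_0)$, where the $\iota_t$ are i.i.d. Bernoulli with parameter $p_0$ under $P_0$ and $p_1$ under $P_1$. Assumption 1 holds because $\delta_j(0)\le2^{1/q}$ and $\delta_j(r)=0$ for $r\ge1$.

Under $P_1$, $\sum_t\iota_t\le2Tp_1$ with probability tending to one. On this event, $\ell\le\epsilon^{-2Tp_1}=\sqrt{2k}$. Take $y=\sqrt{2k}$.

Write $\varsigma=p_1^{1/2-1/q}$. Each alternative satisfies
$$\sigma\le\varsigma,\qquad\omega\le\varsigma(1+\sqrt{2\epsilon L}),\qquad\sqrt T\|\mu\|_\infty=\frac{(1-\epsilon)\,\varsigma\sqrt L}{2\sqrt{\log(1/\epsilon)}}.$$
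For small $\epsilon$ and large $T$, it follows that $C_0\omega+L^{1/4}\sigma\le\sqrt T\|\mu\|_\infty/2$. Since $\|\mu\|_\infty=(1-\epsilon)p_1^{1-1/q}$ is a constant multiple of $(L/T)^{1-1/q}$, the claim follows.

*Part iii.* Let $\iota_t$ be i.i.d. Bernoulli with parameter $p_0=(Te^{\varphi(T)})^{-q}/2$. Put $H_t=\max_{0\le r<T}\iota_{t-r}$ and $\pi=\mathbb EH_t\le Tp_0\le1/2$. Let $\varpi_t$ be independent standard normal variables. The series is $\varpi_t+H_t-\pi$ under $P_0$, and $\varpi_t+1-\pi$ under $P_1$. Thus $\mu_{(s)}\ge1/2$ under each alternative.

The term $H_t$ contributes at most $(2p_0)^{1/q}=e^{-\varphi(T)}/T$ to $\delta_j(r)$ for $r<T$, and nothing for $r\ge T$. The term $\varpi_t$ contributes at most $2$, and only at $r=0$. Hence both processes satisfy Assumption 1 with $K=3$.

On the event $\iota_1=1$, we have $H_1=\dots=H_T=1$. Therefore $P_0\ge p_0P_1$, that is, $\ell\le1/p_0$. Take $y=1/p_0$. The condition on $k/s$ gives $Np_0\to\infty$. ∎
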